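# The Price of Hidden Context in Multi-Task Bandits with Short Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task bandits with partially observed context when a user's session may be far shorter than the number of arms. Each of $N$ i.i.d. users allows $H$ pulls among $K$ arms, with means in $[0,1]$ and Gaussian noise of variance at most one. The means are an unknown function of an observed context and $d$ hidden bits. The function belongs to a known class of size $2^L$, and the law of the contexts is arbitrary. Suppose that an agent who knows the function, but not the hidden bits, can guarantee regret $R\ge\sqrt H$ per user. We show that a learner who serves users one at a time can then attain Bayes regret
$$\widetilde O\Big(NdR+\sqrt{R(K+H)LNH}\Big),$$
with no further assumption on the class. Capped at $NH$, this rate is optimal in the worst case up to logarithmic factors, for unit noise, $K\ge H^2$, and $d,L,H$ at least polylogarithmic in all parameters. The upper bound extends to concurrent users. Its main ingredient is a co-exploration phase that learns to simulate every candidate policy without pulling every arm. We also show that matching True-Prior Thompson sampling at the same horizon can require exponentially many users. The results are statistical: the algorithm enumerates the class.

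## 1 Introduction

A system that personalises decisions for many users faces two unknowns. It does not know how a user's traits determine the rewards, and it sees only some of those traits. The first unknown is shared and can be resolved once. The second returns with every new user.

Mukherjee et al. [2026] formalise this problem. They distinguish *co-exploration*, which spends pulls on the shared unknown, from *co-exploitation*, which uses what has been learned. Their guarantee relies on an alignment phase that pulls every arm for every user, so it requires more pulls per user than there are arms. They leave open adaptive feedback, concurrent users, a guarantee for co-exploration, and large action sets.

Transfer matters most when alignment is impossible. Suppose that a service offers a million plans and that a user tries a few hundred. An informed adviser may know a short, branching sequence of trials that reveals the right plan. A learner has to discover that sequence, although no single trial need be rewarding or even correlated with the final answer. We ask whether it can always do so, and at what cost.

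Let $R$ be the per-user regret of the informed adviser, and let $T=NH$. In the regime stated in the abstract, the worst-case Bayes regret is
$$\widetilde\Theta\Big(\min\big\{T,\ NdR+\sqrt{RKLT}\big\}\Big).\tag{1}$$
Hidden context multiplies the regret of every user by its number of bits $d$, although it can take $2^d$ values. Apart from logarithms, the number of arms enters only through a term that is sublinear in $N$.

**Related work.** Bayesian meta-learning mostly treats parametric priors [Kveton et al., 2021, Basu et al., 2021, Wan et al., 2021, Hong et al., 2022]. Other guarantees use few latent types, a shared subspace, or long training sessions. Table 1 lists the closest results, and Appendix A credits the techniques that we use.

| Work | Shared structure | Pulls per user | Guarantee |
|---|---|---|---|
| Mukherjee et al. [2026] | Smooth density | More than $K$ | Sublinear gap to True-Prior Thompson sampling after alignment |
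| Kwon et al. [2022] | $M$ types | Any $H\ge2$ | Near Bayes-optimal after $\mathrm{poly}(K)+\mathrm{poly}(M,H)^{\min(M,H)}$ users |
| Duong et al. [2024] | Linear subspace | More than the squared ambient dimension | Informed rate plus an $N^{2/3}$ term and burn-in |
| Sharma and Suggala [2025] | Arbitrary | $\min\{K,Q\}\,h$ | Near-best $h$-pull algorithm in a family with $Q$ behaviours per task |
| This paper | Arbitrary finite class, $d$ hidden bits | $\widetilde O(dh)$ | The per-round regret guarantee of an informed $h$-pull policy, up to logarithms |

*Table 1: Closest earlier guarantees. The benchmarks differ between rows. In our notation $M=2^d$.*

**Contributions.**

- **Method.** We replace alignment by short audits of single arms. The audits yield reward vectors on which every candidate policy can be simulated.
- **Upper bounds.** We obtain the upper bound in (1) without linearity, separation, task diversity, or identifiability of the population. Sessions of length $\widetilde O(dh/\varepsilon^2)$ also suffice to come within $O(\varepsilon)$ of the average reward of the best $h$-pull policy in a finite class.
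- **Lower bounds.** In the stated regime, both terms of (1) are necessary. Moreover, no algorithm has a general sublinear bound with polynomial coefficients on its gap to True-Prior Thompson sampling.

Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the theorems. Section 5 discusses their limits. Appendices B and C contain the proofs.

## 2 Problem Setting

### 2.1 Environment and Interaction Protocol

User $i\in[N]$ has an observed context $x_i\in\mathcal X$ and a mean vector $\mu_i\in[0,1]^K$. The pairs $(x_i,\mu_i)$ are i.i.d. from an unknown population $P^\star$. Each user is served for $H$ pulls, and $T=NH$. Pulling arm $a$ for user $i$ returns $\mu_{i,a}$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in(0,1]$ is known.

Sessions may be interleaved according to any schedule fixed in advance. We require only that users leave in their order of arrival and that at most $W$ are active at once. Sequential service has $W=1$. Round-robin service with batches of size $b$ has $W\le bH$.

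### 2.2 Observations and Hidden Context

The learner sees $x_i$ and the rewards of its own pulls. It knows a finite set $\mathcal U$ of hidden contexts and a finite class $\mathcal F$ of maps $\mathcal X\times\mathcal U\to[0,1]^K$. We call $(\mathcal X,\mathcal U,\mathcal F)$ a *model*.

**Assumption 1 (Hidden context).** For known $d,L\ge1$, we have $|\mathcal U|\le2^d$ and $|\mathcal F|\le2^L$. Some $f^\star\in\mathcal F$ satisfies, $P^\star$-almost surely,
$$\min_{u\in\mathcal U}\|\mu-f^\star(x,u)\|_\infty\le\sigma/\sqrt H .$$

Nothing is assumed about the joint law of $x$ and $u$. The tolerance allows continuous models to be handled by discretisation (Remark 1).

### 2.3 Performance Metric

Write $\nu^*=\max_a\nu_a$. The Bayes regret $\mathrm{BR}$ is the expected sum of $\mu_i^*-\mu_{i,a}$ over all $T$ pulls $(i,a)$. The multi-task regret is $\mathrm{MTR}=\mathrm{BR}-\mathrm{BR}_{\text{TP-TS}}$. Here True-Prior Thompson sampling (TP-TS) serves user $i$ by Thompson sampling with prior $P^\star(\cdot\mid x_i)$.

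A *session policy* $\pi$ chooses arms $A_1,A_2,\dots$ from one user's observed context and history, possibly at random. Let $\mathbb P^\pi_{x,\nu}$ be its law at context $x$ and mean vector $\nu$. Define
$$\mathrm{reg}_k(\nu)=\sum_{s\le k}(\nu^*-\nu_{A_s}),\qquad \mathsf p_k(\pi;x,\nu;r)=\mathbb P^\pi_{x,\nu}\big(\mathrm{reg}_k(\nu)\le r\big).$$

The learner is given a class $\Pi$ of at most $2^L$ session policies. Typically $\Pi$ holds one informed policy for each $f\in\mathcal F$.

**Assumption 2 (Benchmark).** An integer $h\ge1$ and a number $R\ge\max\{1,\sigma\sqrt h\}$ are known. Some $\pi^\star\in\Pi$ satisfies $\mathsf p_h(\pi^\star;x,\mu;R)\ge7/8$ for all users outside a set of $P^\star$-probability at most $R/h$.

### 2.4 Problem Statement

A model is *$R$-solvable* if each $f\in\mathcal F$ has a policy $\pi_f$ whose expected regret over $H$ pulls is at most $R$ at every pair $(x,f(x,u))$. A *population of the model* consists of some $f\in\mathcal F$ and an arbitrary law of $(x,u)$, with $\mu=f(x,u)$. We seek the order of
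$$\mathfrak M=\sup_{\text{models}}\ \inf_{\text{learners}}\ \sup_{\text{populations}}\mathrm{BR}.$$
The first supremum runs over $R$-solvable models with $|\mathcal U|\le2^d$ and $|\mathcal F|\le2^L$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines. Subscripted constants are fixed. We put
$$\ell=\lceil\log_2(2KHL)\rceil,\qquad \ell_N=\lceil\log_2(2KHLN)\rceil .$$

## 3 Method

The learner maintains a guess $\nu$ of the current user's whole reward vector. If a policy behaves differently on $\nu$ and on the real user, then, when simulated on $\nu$, it must pull arms at which $\nu$ is wrong. Each candidate policy is therefore a source of advice on where to look for errors. Finding an error is an immediate, observable payoff, so exponential weights can compete with the best advice. Only about $d$ errors per user can be found. It follows that no policy can often point to one, and so all policies are simulated accurately on average.

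The algorithm takes a horizon $h$ and a resolution $\kappa\ge h$ with $H\ge C_0\ell^2d\kappa$, where $C_0$ is a large absolute constant. It sets
$$m=\Big\lfloor\frac{H}{8\ell}\Big\rfloor,\qquad n=\Big\lceil\frac{C_0\ell^3\kappa L(K+H)}{H}\Big\rceil .\tag{2}$$
The $n$ users $1,1+W,\dots,1+(n-1)W$ are the *co-explorers*. Their sessions do not overlap, and each receives $m$ audits.

### 3.1 Audits

The learner keeps a set of surviving functions, initially $\mathcal F$. When a co-explorer arrives, let $V$ be the set of pairs $(f,u)$ with $f$ surviving and $u\in\mathcal U$. Number the audits $t=1,\dots,nm$, and let $(x^t,\mu^t)$ be the user of audit $t$. An audit has four steps.

1. For each arm $a$, let $\nu^t_a$ be a median of $f_a(x^t,u)$ over $(f,u)\in V$. If $V$ is empty, set $\nu^t=0$.
2. Draw an arm $a_t\sim p^t$, with $p^t$ defined in Section 3.2. Independently draw $\lambda_t\in[m]$ with $\mathbb P(\lambda_t\ge j)=1/j$ for $j\in[m]$.
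3. Pull $a_t$ a total of $\lambda_t$ times. Let $\bar r_t$ be the average reward, and put $\mathrm{rad}_t=4\sigma\sqrt{\ell/\lambda_t}$.
4. Record the *surprise* $S_t=\mathbb 1\{|\bar r_t-\nu^t_{a_t}|>\mathrm{rad}_t\}$. Delete from $V$ every pair with $|\bar r_t-f_{a_t}(x^t,u)|>\mathrm{rad}_t$.

After the session, the surviving functions are those that still occur in $V$. Unused pulls are arbitrary. If the session runs out of pulls, the missing rewards are recorded as zero.

### 3.2 Co-Exploration

The set $\mathcal E$ of *advisers* contains every pair $(\pi,s)\in\Pi\times[h]$ and one greedy adviser. At audit $t$, adviser $e$ recommends a distribution $\xi^{t,e}$ on the arms. For $e=(\pi,s)$, it is the law of $A_s$ under $\mathbb P^\pi_{x^t,\nu^t}$. For the greedy adviser, it is a point mass on a maximiser of $\nu^t$. Computing the advice uses no pulls.

All advisers start with weight one. With $q^t$ the normalised weights, set
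$$p^t_a=\frac12\sum_eq^t_e\,\xi^{t,e}_a+\frac1{2K},\qquad y_t(e)=\frac{S_t\,\xi^{t,e}_{a_t}}{2K\,p^t_{a_t}}\in[0,1].\tag{3}$$
After audit $t$, multiply the weight of $e$ by $1+y_t(e)$.

### 3.3 Co-Exploitation

Round $h$ down to a power of two, which preserves Assumption 2. The *scales* are $k=1,2,4,\dots,h$, with weights $\omega_k=\min\{1,R/k\}$.

**Selection.** A policy $\pi$ *passes* the pair $(t,k)$ if $\mathsf p_k(\pi;x^t,\nu^t;3R)\ge3/4$. The learner selects a policy $\hat\pi\in\Pi$ that minimises
$$\mathrm{score}(\pi)=\frac1{nm}\sum_t\sum_k\omega_k\,\mathbb 1\{\pi\text{ does not pass }(t,k)\}.$$

**Guarded execution.** Put $\zeta=3\sqrt\ell\,R$. For a new user, start with a level $v=0$ and an arbitrary *incumbent* distribution on the arms. For each scale $k$ in increasing order, run $\hat\pi$ from an empty history $\ell$ times, each time for at most $k$ pulls. Let $X_s$ be the sum of the first $s$ rewards of a run.

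- Abort the run as soon as $X_s<sv-6R-\zeta$.
- If the run is not aborted and $(X_k-\zeta)/k>v$, raise $v$ to this value. The empirical distribution of the run's arms becomes the incumbent.

The runs use at most $2\ell h\le H$ pulls. All remaining arms are drawn from the final incumbent.

### 3.4 Algorithm

**Algorithm 1.** Set $\kappa=h$. Audit the co-explorers, and serve the other users among the first $nW$ arbitrarily. Select $\hat\pi$, and serve every later user by guarded execution.

## 4 Theoretical Analysis

**Scope of the analysis.** The upper bounds concern the algorithm as stated, with adaptive feedback and concurrent users. The lower bounds apply to every learner and use sequential service.

**Theorem 1 (Regret with short sessions).** *Suppose that Assumptions 1 and 2 hold and that $H\ge C_0\ell^2dh$. Then Algorithm 1 satisfies, for every $N$,*
$$\mathrm{BR}\le C\ell^{3/2}\,\frac Rh\,T+C\ell^3\,WhL(K+H).\tag{4}$$

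The first term is the benchmark's per-round guarantee $R/h$, up to logarithms. The second is the cost of co-exploration, and it does not grow with $N$. The required session length depends on $K$ and $L$ only logarithmically. Optimising over $h$ gives the upper half of the next result.

**Theorem 2 (The price of hidden context).** *Let $\sqrt H\le R\le H$.*

*(a) For all values of the other parameters,*
$$\mathfrak M\le C\ell^4\Big(NdR+\sqrt{RW(K+H)LT}\Big).$$

*(b) Let $\sigma=1$, $W=1$, $K\ge H^2$, and $\min\{d,L,H\}\ge C_*\ell_N^6$ for a large absolute constant $C_*$. Put $\Phi=\min\{T,\,NdR+\sqrt{RKLT}\}$. Then*
$$c\,\ell_N^{-3}\,\Phi\ \le\ \mathfrak M\ \le\ C\ell_N^4\,\Phi .$$

Thus, in the regime of part (b) and up to logarithms, every $R$-solvable model can be learned with small per-round regret exactly when $H\gg dR$ and $T\gg RKL$.

The next theorem drops Assumption 2 and compares average rewards directly.

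**Theorem 3 (Any policy with a shorter horizon).** *Suppose that Assumption 1 holds. Let $h\ge1$ be an integer and $\varepsilon\in(0,1]$, with $H\ge C_0\ell^2dh/\varepsilon^2$. Then a variant of Algorithm 1 satisfies*
$$\mathrm{BR}\le T\Big(\min_{\pi\in\Pi}\frac{\mathbb E_{P^\star}\mathbb E^\pi_{x,\mu}\,\mathrm{reg}_h(\mu)}{h}+9\varepsilon\Big)+\frac{C\ell^3WhL(K+H)}{\varepsilon^2}.$$

For example, $\Pi$ may contain TP-TS, or the Bayes-optimal $h$-pull policy, for each population in a finite family. The comparison cannot in general be made at $h=H$.

**Theorem 4 (Multi-task regret at the same horizon).** *Let $\sigma=1$, $W=1$, $K\ge10H$, and let $H$ be sufficiently large. There is a family of at most $2^H$ populations with the following property. For every learner that knows the family and every $N\le2^{H^{1/3}}$, some population in the family has $\mathrm{MTR}\ge T/20$.*

Hence, for any fixed $\alpha>0$, no bound of the form $\mathrm{MTR}\le\mathrm{poly}(K,H,\log|\mathcal P|)\,N^{1-\alpha}$ holds for all finite families $\mathcal P$ of populations.

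**Remark 1 (Continuous hidden context).** Let $\mu=f_w(x,u)$ with $w\in[0,1]^p$ and $u\in[0,1]^r$, where $f$ is Lipschitz in $(w,u)$ uniformly in $x$. Grids give Assumption 1 with $d=\widetilde O(r)$ and $L=\widetilde O(p)$. The hidden logarithms now include the Lipschitz constant and $1/\sigma$.

Suppose that this model is $R$-solvable with $R\ge\sqrt H$. At the grid vector close to $\mu$, the grid policy has $\mathrm{reg}_h\le16R$ with probability at least $15/16$. Passing to $\mu$ changes probabilities by at most $\frac12\sqrt{h/H}$, by Pinsker's inequality, and changes the regret by at most $2\sigma h/\sqrt H$. For $h\le H/64$, Assumption 2 therefore holds with $17R$. The proof of Theorem 2(a) then gives
$$\mathrm{BR}=\widetilde O\big(NrR+\sqrt{RW(K+H)pT}\big)$$
for every law of $(x,u)$.

## 5 Conclusion

Shared structure of any form can be learned from sessions much shorter than the number of arms, provided that the hidden context is small and an informed policy performs well. The learner does not estimate the population density. It needs only guesses in which no candidate policy can find errors. The cost is a factor $d$ over the informed policy, and in the regime of Theorem 2(b) this factor is unavoidable.

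**Scalability.** The algorithm enumerates $\mathcal F\times\mathcal U$ and $\Pi$, and it computes simulation probabilities exactly. We make no claim of computational efficiency.

**Scope of the results.** The rate (1) is a worst case over models, and particular models can be easier. The conditions of Theorem 2(b) restrict $N$ to be subexponential in $d$. We do not claim that the dependence on $W$ is optimal. The guarantees concern a new algorithm, and not the two decision rules of Mukherjee et al. [2026].

**Future work.** Two natural next steps are an implementation from regression oracles and adaptation to unknown $R$ and $d$.

# Appendix

## A Extended Related Work

**Learning shared structure.** Simchowitz et al. [2021] convert an accurate estimate of the prior into a guarantee for Thompson sampling. With short sessions the prior need not be identifiable. Kwon et al. [2022] avoid identifiability and reach the Bayes-optimal value, a stronger benchmark than ours, at a cost at least polynomial in the number of types $2^d$. Duong et al. [2024, 2026] remove task diversity for linear representations. Lu et al. [2022] allow nonlinear representations, but their per-user regret involves the eluder dimension of the whole class, which can be of order $K$.

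Sharma and Suggala [2025] select a bandit algorithm by simulation on past tasks. They collect data for every arm or for every distinct behaviour, and they leave the best collection rule open. Our audits are a collection rule whose length is governed by $d$.

**Sources of the techniques.** The median guess is the halving algorithm [Littlestone, 1988]. Testing a majority guess with the queries that a good algorithm would make on it goes back to Hegedüs [1995] and Hellerstein et al. [1996]. Related uses of a reference model in bandits appear in Amin et al. [2011] and Foster et al. [2021]. Those works treat one task from a known class. Here the useful tests are unknown and must be learned across users.

Rule (3) is a form of Exp4 [Auer et al., 2002]. Rewarding prediction errors is an old heuristic [Schmidhuber, 1991], and Dabney et al. [2021] repeat actions for heavy-tailed durations. The lower bounds use arms that encode the best arm, as in Amin et al. [2011], and parities hidden from partial observation, as in Ben-David and Dichterman [1998].

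## B Proofs of the Upper Bounds

### B.1 Two Elementary Lemmas

**Lemma 1 (Conditional means).** *For each $e$ in a finite set $\mathcal E$, let $Y_t(e)\in[0,1]$ be a finite adapted sequence with conditional means $\bar Y_t(e)$. Then*
$$\mathbb E\max_e\sum_t\big(\bar Y_t(e)-2Y_t(e)\big)\le2\ln|\mathcal E|.$$

*Proof.* Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(\bar Y_t(e)/2-Y_t(e))\le1$. Sum over $e$ and apply Jensen's inequality. □

**Lemma 2 (Simulation error).** *For $\mu,\nu\in[0,1]^K$, put*
$$\phi_a=\min\{1,(\mu_a-\nu_a)^2/\sigma^2\},\qquad \delta_k(\pi)=\mathbb E^\pi_{x,\nu}\sum_{s\le k}\phi_{A_s}.$$
*The laws of $(A_1,\dots,A_k)$ under $\mathbb P^\pi_{x,\nu}$ and $\mathbb P^\pi_{x,\mu}$ are within total variation $2\sqrt{\delta_k(\pi)}$.*

*Proof.* We may assume that $\delta=\delta_k(\pi)\le1$. Let $B=\{a:|\mu_a-\nu_a|>\sigma\}$, and let $\nu'$ equal $\nu$ on $B$ and $\mu$ elsewhere. By the chain rule, $\mathrm{KL}(\mathbb P^\pi_{x,\nu}\|\mathbb P^\pi_{x,\nu'})\le\delta/2$ over $k$ pulls. These two laws are therefore within total variation $\sqrt\delta/2$.

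The runs under $\nu'$ and $\mu$ can be coupled until the first pull in $B$. Such a pull has probability at most $\delta$ under $\nu$, and hence at most $\delta+\sqrt\delta/2$ under $\nu'$. The total is $\delta+\sqrt\delta\le2\sqrt\delta$. □

### B.2 Accuracy of Co-Exploration

Let $\phi^t$ and $\delta^t_k(\pi)$ be the quantities of Lemma 2 for $(x^t,\mu^t,\nu^t)$. Define
$$\eta=\max_{e\in\mathcal E}\frac1{nm}\sum_t\langle\xi^{t,e},\phi^t\rangle\in[0,1].$$
By the definition of the advisers,
$$\frac1{nm}\sum_t\delta_k^t(\pi)\le k\eta\qquad\text{for all }\pi\in\Pi\text{ and }k\le h.\tag{5}$$

**Lemma 3 (Uniform simulation).** *Under Assumption 1, if $H\ge C_0\ell^2d\kappa$ and $\kappa\ge h$, then $\mathbb E\eta\le1/\kappa$.*

*Proof.* From (2) we have $m\ge H/(16\ell)$ and $n\le2\ell L(K+H)$. Hence $nm\le4^\ell$. Also $\log_2|\mathcal E|\le L+\ell$.

*Step 1: the audits fit.* We have $\mathbb E\lambda_t=\sum_{j\le m}1/j\le\ell$, so $\mathbb E\exp(\lambda_t/m)\le1+2\ell/m$. By Markov's inequality, the $m$ lengths of one session sum to more than $H\ge8\ell m$ with probability at most $e^{-6\ell}$. Over all sessions this probability is at most $4^\ell e^{-6\ell}\le1/H$. We may therefore analyse the process in which every audit is completed, and add $1/H$ to the bound on $\mathbb E\eta$.

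*Step 2: surprises are few.* Except with probability $nm\,e^{-9\ell/2}$, every audit satisfies $|\bar r_t-\mu^t_{a_t}|\le3\sigma\sqrt{\ell/\lambda_t}$. Since $\sigma/\sqrt H\le\sigma\sqrt{\ell/\lambda_t}$, on this event the pair $(f^\star,u)$ given by Assumption 1 is never deleted.

A surprise deletes every pair whose value lies weakly on one side of the median, and so deletes at least half of $V$. Suppose that a session starts with $F$ surviving functions and ends with $F'$. Then $|V|$ starts at no more than $2^dF$ and ends at no less than $F'\ge1$. The session therefore has at most $d+\log_2(F/F')$ surprises. Summing over sessions, and using $(nm)^2e^{-9\ell/2}\le1$ for the exceptional event, we obtain
$$\mathbb E\sum_tS_t\le nd+L+1.\tag{6}$$

*Step 3: no adviser could have found many more.* Condition on the co-explorers' pairs $(x,\mu)$. Let $\psi^t_a$ be the probability of a surprise at audit $t$, given the past and $a_t=a$. The conditional mean of $y_t(e)$ is $\langle\xi^{t,e},\psi^t\rangle/(2K)$.

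By (3), $\sum_eq^t_ey_t(e)\le S_t/K$. The final total weight is thus at most $|\mathcal E|\exp(\sum_tS_t/K)$. The final weight of adviser $e$ is at least $2^{\sum_ty_t(e)}$. Hence
$$\max_e\sum_ty_t(e)\le L+\ell+\frac3{2K}\sum_tS_t .$$
Lemma 1 and (6) now give
$$\mathbb E\max_e\sum_t\langle\xi^{t,e},\psi^t\rangle\le8K(L+\ell)+6(nd+L+1)\le6nd+28\ell KL.\tag{7}$$

*Step 4: errors cause surprises.* Fix $a$ with $\phi=\phi^t_a>0$, and put $j=\lfloor16\ell/\phi\rfloor+1\le17\ell/\phi$. If $\lambda_t\ge j$, then $|\mu^t_a-\nu^t_a|>\mathrm{rad}_t$. By symmetry of the noise, a surprise then has probability at least $1/2$. So either $j\le m$ and $\psi^t_a\ge1/(2j)$, or $j>m$ and $\phi<17\ell/m$. In both cases
$$\phi^t_a\le34\ell\,\psi^t_a+17\ell/m.$$
Combining this with (7) and Step 1 gives
$$\mathbb E\eta\le\frac{34\ell(6nd+28\ell KL)}{nm}+\frac{17\ell}m+\frac1H\le C\Big(\frac{\ell^2d}H+\frac{\ell^3KL}{nH}\Big)\le\frac{2C}{C_0\kappa}.$$
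Here $C$ does not depend on $C_0$, so it suffices to take $C_0\ge2C$. □

### B.3 Selection

In this subsection and the next, $\kappa=h$ is a power of two, and there are at most $\ell$ scales. Call $\pi$ *good at scale $k$* for a user $(x,\mu)$ if $\mathsf p_k(\pi;x,\mu;6R)\ge1/2$. Put
$$\Lambda(\pi;x,\mu)=\sum_k\omega_k\,\mathbb 1\{\pi\text{ is not good at scale }k\}\in[0,\ell].$$

**Lemma 4 (Selected policy).** *Under the hypotheses of Theorem 1, a fresh user $(x,\mu)\sim P^\star$ satisfies $\mathbb E\Lambda(\hat\pi;x,\mu)\le C\ell R/h$.*

*Proof.* Call a pair $(t,k)$ *faithful* if the following three conditions hold:

1. $\mathsf p_h(\pi^\star;x^t,\mu^t;R)\ge7/8$;
2. $\delta^t_k(\pi^\star)\le1/400$ and $\delta^t_k(\hat\pi)\le1/400$;
3. $k\phi^t_a<1$ at the arm $a$ recommended by the greedy adviser.

Let $\beta$ be the fraction of co-explorers that violate the first condition, so that $\mathbb E\beta\le R/h$. By (5), the definition of $\eta$, and Markov's inequality, the fraction of audits that are unfaithful at scale $k$ is at most $\beta+801k\eta$. Let $U$ be the sum of these fractions with weights $\omega_k$. Since $k\omega_k\le R$, Lemma 3 gives $\mathbb EU\le802\ell R/h$.

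Fix a faithful pair and drop the index $t$. For $\pi\in\{\pi^\star,\hat\pi\}$, let $Z_\mu=\sum_{s\le k}\mu_{A_s}$ under $\mathbb P^\pi_{x,\mu}$, and let $Z_\nu=\sum_{s\le k}\nu_{A_s}$ under $\mathbb P^\pi_{x,\nu}$. By Lemma 2, the two arm sequences can be coupled to agree except with probability $1/10$. Under $\nu$, we have $\sum_s\phi_{A_s}<1$ except with probability $1/400$. On that event, Cauchy–Schwarz gives $\sum_s|\mu_{A_s}-\nu_{A_s}|\le\sigma\sqrt k\le R$. Hence
$$\mathbb P(|Z_\mu-Z_\nu|>R)<1/8.\tag{8}$$

The third condition gives $k\nu^*\le k\mu^*+R$. For $\pi^\star$, the first condition and (8) give $Z_\nu\ge k\mu^*-2R$ with probability at least $3/4$. This has two consequences. First, $\pi^\star$ passes $(t,k)$. Second, because $Z_\nu\le k\nu^*$ always, we have $k\nu^*\ge k\mu^*-2R$.

If $\hat\pi$ passes $(t,k)$, then (8) gives $Z_\mu\ge k\nu^*-4R\ge k\mu^*-6R$ with probability at least $5/8$. In that case $\hat\pi$ is good at scale $k$ for this user.

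It follows that $\mathrm{score}(\hat\pi)\le\mathrm{score}(\pi^\star)\le U$. Every co-explorer has $m$ audits, so the average of $\Lambda(\hat\pi;\cdot)$ over the co-explorers is at most $U+\mathrm{score}(\hat\pi)\le2U$.

Finally, apply Lemma 1 to the i.i.d. values of $\Lambda(\pi;\cdot)/\ell$ on the co-explorers, indexed by $\pi\in\Pi$. For a fresh user this gives
$$\mathbb E\Lambda(\hat\pi;x,\mu)\le4\,\mathbb EU+2\ell L/n.$$
The claim follows because $n\ge hL$ and $R\ge1$. □

### B.4 Guarded Execution

**Lemma 5 (Regret of one session).** *Let $H\ge C_0\ell^2h$ and $R\ge\max\{1,\sigma\sqrt h\}$. Guarded execution of a fixed policy $\pi$ on a user $(x,\mu)$ has expected regret at most $C\sqrt\ell\,H\big(R/h+\Lambda(\pi;x,\mu)\big)$.*

*Proof.* Write $\Lambda=\Lambda(\pi;x,\mu)$ and $\bar R=6R+2\zeta\le12\sqrt\ell\,R$. Generate every run in advance to its full length, independently of the others. Consider the following two events.

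- Every partial noise sum of every run is at most $\zeta$ in absolute value. There are at most $H$ such sums, each with variance at most $R^2$. This event fails with probability at most $He^{-9\ell/2}\le1/H$.
- At every good scale $k$, some run has $\mathrm{reg}_k(\mu)\le6R$. This event fails with probability at most $\ell2^{-\ell}\le\ell/H$.

The failures contribute at most $\ell+1$ to the expected regret, so assume that both events hold. The incumbent then always has mean at least $v$, and in particular $v\le\mu^*$. A run with $\mathrm{reg}_k(\mu)\le6R$ is therefore not aborted, and it leaves $v\ge\mu^*-\bar R/k$.

Let $g_k$ be the value of $\mu^*-v$ after scale $k$. We claim that
$$g_k\le\bar R/k+2(\bar R/R)\Lambda.\tag{9}$$
This has just been shown when $k$ is good. Otherwise, let $k'$ be the smallest scale such that none of the scales $k',\dots,k$ is good. If $k'=1$, then $\Lambda\ge\omega_1=1\ge g_k$. If $k'>1$, then $k'/2$ is good. Since $v$ never decreases, $g_k\le\min\{1,2\bar R/k'\}\le2(\bar R/R)\omega_{k'}$. This proves (9).

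A run at scale $k\ge2$ that makes $s$ pulls was not aborted after $s-1$ pulls. The means of those $s-1$ pulls therefore sum to at least $(s-1)v-\bar R$. The regret of the run is at most
$$kg_{k/2}+\bar R+1\le4\bar R+2k(\bar R/R)\Lambda.$$
The right-hand side also bounds the regret of a run at scale one. All runs together thus cost at most $4\ell^2\bar R+2H(\bar R/R)\Lambda$. The remaining pulls have conditional expected regret at most $Hg_h$. Now use (9) and $\ell^2\le H/h$. □

### B.5 Proofs of Theorems 1, 2(a), and 3

*Proof of Theorem 1.* Rounding $h$ changes (4) by at most a factor of two. The first $nW$ users cost at most $nWH\le2C_0\ell^3WhL(K+H)$. Every later user arrives after the last co-explorer has left and is independent of $\hat\pi$. By Lemmas 4 and 5, each such user costs at most $C\ell^{3/2}HR/h$ in expectation. □

*Proof of Theorem 2(a).* Take $\Pi=\{\pi_f:f\in\mathcal F\}$. By Markov's inequality, Assumption 2 holds with $8R$ in place of $R$ for every $h\le H$. Choose
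$$h=\Big\lfloor\min\Big\{\frac H{C_0\ell^2d},\ \sqrt{\frac{RT}{W(K+H)L}}\Big\}\Big\rfloor.$$
If $h\ge1$, substitute into (4). If $h=0$, the claimed bound is at least $T$ and holds trivially. □

*Proof of Theorem 3.* Run co-exploration with $\kappa=h/\varepsilon^2$. Let
$$\mathrm{val}(\pi;x,\nu)=\frac1h\,\mathbb E^\pi_{x,\nu}\sum_{s\le h}\nu_{A_s}.$$
Select the policy $\hat\pi$ that maximises $\sum_t\mathrm{val}(\pi;x^t,\nu^t)$. Serve each user after the first $nW$ with $\hat\pi$, restarted every $h$ pulls.

Since $\sigma\le1$, we have $|\mu_a-\nu_a|\le\sqrt{\phi_a}$. Lemma 2 and Jensen's inequality give
$$|\mathrm{val}(\pi;x,\mu)-\mathrm{val}(\pi;x,\nu)|\le2\sqrt{\delta_h(\pi)}+\sqrt{\delta_h(\pi)/h}\le3\sqrt{\delta_h(\pi)}.$$
By (5), the average of this error over the audits is at most $3\sqrt{h\eta}$ for all $\pi$. By Lemma 3, this has expectation at most $3\varepsilon$.

Next compare the average of $\mathrm{val}(\pi;x,\mu)$ over the co-explorers with its population mean. By Hoeffding's maximal inequality and $n\ge L/\varepsilon^2$, the largest deviation over $\Pi$ has expectation at most $\sqrt{\ln(2|\Pi|)/(2n)}\le\varepsilon$. The population value of $\hat\pi$ is therefore within $8\varepsilon$ of the best in $\Pi$, in expectation.

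The incomplete last run of a session costs at most $h\le\varepsilon H$. The first $nW$ users cost at most $nWH$, which gives the last term of the bound. □

## C Proofs of the Lower Bounds

Throughout this section, $\sigma=1$ and $W=1$.

### C.1 The Parity Model

Let $K\ge10H$ and $b=\lceil\log_2(4H)\rceil$. Take integers $j\ge1$ and $D$ with $256jb\le D\le H$. Put $\gamma=2^{-8}\sqrt{D/H}$, and take $\Delta\in[2\gamma,1/2]$. There is no observed context.

The unknown function is indexed by a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_b)$ of disjoint $j$-subsets of $[D]$. Their elements are the $jb$ *secret* coordinates. In population $\Gamma$, a user independently and uniformly draws $u\in\{\pm1\}^D$, a coin $\theta\in\{0,1\}$, and a secret coordinate $J$. Define $z\in\{\pm1\}^b$ by $z_l=\prod_{i\in\Gamma_l}u_i$. The arms are as follows.

- There are $2D$ *signal arms* $(i,\pm)$, with means $\frac12\pm\gamma u_i$. Arm $(J,u_J)$ receives an additional $\tau>0$.
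- There are $2^b\le8H$ *prize arms*, indexed by $\{\pm1\}^b$. Arm $z$ has mean $\frac12+\theta\Delta$, and the others have mean $\frac12$.
- All remaining arms have mean zero.

Recording $J$ by its rank among the secret coordinates gives a model with $|\mathcal U|\le4^D$ and $|\mathcal F|\le D^{jb}$.

**Lemma 6 (Parity model).** *For all sufficiently small $\tau>0$, the following statements hold.*

*(a) The model is $C_1\Delta jb^2H/D$-solvable, for an absolute constant $C_1$.*

*(b) If $64T\le4^j$, then every learner has $\mathrm{BR}\ge\Delta T/9$ on some population $\Gamma$.*

*(c) If $D=H$ and $\Delta=1/2$, then TP-TS has Bayes regret at most $Cj^2b^4$ per user on every population $\Gamma$.*

*Proof of (a).* Let $n_1=\lceil Cb/\gamma^2\rceil$. The informed policy pulls $(i,+)$ for each secret $i$, and then the implied prize arm, $n_1$ times each. Except with probability $1/H$, this reveals the secret bits, $z$, and $\theta$. The policy then commits to $z$ if $\theta=1$, and otherwise to $(i,u_i)$ for a secret $i$. If the session ends earlier, it simply stops.

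Each exploratory pull costs at most $2\Delta$, so the regret is at most $2\Delta(jb+1)n_1+1+H\tau$. The last two terms can be absorbed because $\Delta H/D\ge2^{-7}$.

*Proof of (b).* First let $\tau=0$, and draw $\Gamma$ uniformly. We may assume that the learner is deterministic and is told $(\theta,z)$ after each session. Let $\mathbb P_0$ denote the environment in which $z$ is uniform and independent of $u$. This environment does not depend on $\Gamma$.

Fix a session and its past. Represent the pulls of coordinate $i$ by a stack of variables that are i.i.d. $\mathcal N(\gamma u_i,1)$ given $u_i$. A pull of $(i,\pm)$ returns $\frac12$ plus or minus the next entry. Under $\mathbb P_0$, given the transcript and $(\theta,z)$, the bits $u_i$ are independent with means $\hat u_i=\tanh(\gamma Y_i)$. Here $Y_i$ is the sum of the entries used.

The law of $(u,\theta,z)$ under $\Gamma$ has density $\prod_l(1+z_l\prod_{i\in\Gamma_l}u_i)$ with respect to $\mathbb P_0$. The likelihood ratio of the session is therefore
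$$\mathrm{LR}_\Gamma=\sum_{I\subseteq[b]}\ \prod_{l\in I}\Big(z_l\prod_{i\in\Gamma_l}\hat u_i\Big).$$
For each $I$, the union of the sets $\Gamma_l$ with $l\in I$ is a uniform subset of size $j|I|$. Put $\alpha=D^{-1}\sum_i|\hat u_i|\le1$. Maclaurin's inequality for elementary symmetric means gives
$$\mathbb E_\Gamma|\mathrm{LR}_\Gamma-1|\le2^b\alpha^j.\tag{10}$$

At most $D/8$ coordinates are pulled more than $n_0=8H/D$ times. For the other coordinates, $|\hat u_i|\le B_i$, where
$$B_i=\min\Big\{1,\ \gamma\max_{k\le n_0}|Y_{i,k}|\Big\}$$
and $Y_{i,k}$ is the $k$th partial sum of the stack. The variables $B_i$, $i\in[D]$, are independent. Doob's inequality gives $\mathbb EB_i\le\gamma^2n_0+2\gamma\sqrt{n_0}\le1/16$. By Hoeffding's inequality,
$$\mathbb P_0(\alpha>1/4)\le\mathbb P_0\Big(D^{-1}\sum_iB_i>1/8\Big)\le e^{-D/128}\le4^{-j}.$$
Thus $\mathbb E_0\alpha^j\le2\cdot4^{-j}$. By (10), the total variation between the two laws of one session is at most $8H4^{-j}$ on average over $\Gamma$, for every past. Coupling the sessions one after another bounds the average total variation of the whole interaction by $8T4^{-j}\le1/8$.

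Under $\mathbb P_0$, sessions with $\theta=1$ and $\theta=0$ agree until arm $z$ is pulled. When $\theta=0$, the pulls are independent of $z$. So the event that $\theta=1$ and $z$ is never pulled has probability at least $\frac12(1-H2^{-b})\ge3/8$.

In the real environment, this event has probability at least $1/4$ on average over $\Gamma$, and it costs at least $H(\Delta-\gamma)\ge H\Delta/2$. The average Bayes regret is thus at least $\Delta T/8$. Restoring $\tau$ changes each gap by at most $\tau$. It changes the law of the interaction by at most $\tau\sqrt T/2$ in total variation, uniformly over learners. This proves (b).

*Proof of (c).* For small $\tau>0$, the unique best arm $A^*$ is $z$ if $\theta=1$ and $(J,u_J)$ otherwise. TP-TS draws $A_s$ from the posterior law of $A^*$. The prior has finite support, so trajectory densities are continuous in $\tau$. By Scheffé's lemma, it suffices to bound the regret of this sampling rule at $\tau=0$. There $J$ is independent of $u$, $\theta$, and the history.

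Now $\gamma=2^{-8}$. Call an arm *known* after $n_1=\lceil Cb\rceil$ pulls. Round the average of its first $n_1$ rewards to the nearest of $\frac12-\gamma$, $\frac12$, $\frac12+\gamma$, and $1$. Except with probability $1/H$, all these rounded values are correct.

Let $U_s(a)$ be the rounded value if $a$ is known before pull $s$, and let it be $1$ otherwise. As in Russo and Van Roy [2014], $\mathbb EU_s(A^*)=\mathbb EU_s(A_s)$. Only the $2jb$ secret signal arms and the prize arms are ever pulled. If $F$ is the number of distinct prize arms pulled, then the regret is
$$\sum_s\mathbb E[\mu_{A^*}-U_s(A^*)]+\sum_s\mathbb E[U_s(A_s)-\mu_{A_s}]\le2+n_1(2jb+\mathbb EF).\tag{11}$$

Call an arm *fresh* if it has not yet been pulled. Let $E_s$ be the event that, before pull $s$, some secret coordinate has no known arm. While $z$ is fresh, the likelihood does not depend on $\theta$. Together with probability matching, this gives
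$$\begin{aligned}\mathbb P(E_s,\ A_s\text{ is a fresh prize arm})&=\mathbb P(E_s,\ \theta=1,\ z\text{ is fresh})\\&=\mathbb P(E_s,\ \theta=0,\ z\text{ is fresh})\\&\le\mathbb P(E_s,\ A_s\text{ is a signal arm}).\end{aligned}$$

Each signal pull goes to a uniformly random secret coordinate, and a coordinate has a known arm after $2n_1$ pulls. For one coordinate this takes at most $2n_1jb$ signal pulls in expectation. A union bound over coordinates shows that the last probability above sums over $s$ to at most $2n_1(jb)^2$.

When $E_s$ first fails, the history determines an estimate $\hat z$, which equals $z$ if the rounding is correct. By probability matching, each pull from then on is a prize arm other than $\hat z$ with probability at most $1/H$. These pulls and $\hat z$ itself add at most two to $\mathbb EF$. Hence $\mathbb EF\le2n_1(jb)^2+2$, and (11) proves (c). □

*Proof of Theorem 4.* Take $D=H$, $\Delta=1/2$, and $j=\lceil H^{1/3}\rceil$. For large $H$, we have $256jb\le H$ and $H^{jb}\le2^H$. We also have $64T\le4^j$ whenever $N\le2^{H^{1/3}}$. Lemma 6 gives a population with
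$$\mathrm{MTR}\ge T/18-CNj^2b^4\ge T/20.\qquad\square$$

### C.2 The Rare-Signal Model

Assume the conditions of Theorem 2(b). In this subsection, put
$$b=\lfloor\log_2(K/2)\rfloor,\qquad G=\Big\lfloor\frac K{4b}\Big\rfloor,\qquad X=\min\Big\{N,\Big\lfloor\frac L{\ell_N}\Big\rfloor\Big\},\qquad\gamma^2=\frac{C_2\ell_N^2}R,$$
where $C_2$ is a large absolute constant. Since $R\ge\sqrt H\ge\sqrt{C_*}\,\ell_N^3$, taking $C_*$ large ensures that $\gamma\le1/4$ and $G/\gamma^2\ge K\ge H^2$. Further put
$$N'=\lfloor N/X\rfloor,\qquad T'=N'H,\qquad q=\min\Big\{\frac12,\ \frac1{300}\sqrt{\frac G{\gamma^2T'}}\Big\}.$$
Because $G/\gamma^2\ge H^2$ and $H$ is large, we have $qN'\ge1/2$, and $q=1/2$ when $X=N$. When $X<N$, we have $X\ge L/(2\ell_N)$. Using also $G\ge K/(8\ell_N)$, in both cases we get
$$qT\ge c\min\{T,\ \sqrt{RKLT}/\ell_N^2\}.\tag{12}$$

The observed context is uniform on $[X]$. The arms include $2^b$ prize arms indexed by $\{\pm1\}^b$, one safe arm, and $G$ groups of $b$ signal arms. The unknown function assigns a group $w(x)\in[G]$ to each context.

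Independently of $x$, a user is *active* with probability $q$ and then draws a uniform $u\in\{\pm1\}^b$. The safe arm has mean $1/2$. All other arms have mean $1/4$, with two exceptions for an active user: prize arm $u$ has mean $1$, and the $l$th arm of group $w(x)$ has mean $\frac14+\gamma u_l$. Every non-optimal pull costs at least $1/4$.

We have $|\mathcal U|=2^b+1\le2^d$ and $|\mathcal F|=G^X\le2^L$. An informed policy pulls each arm of group $w(x)$ exactly $\lfloor R/(2b)\rfloor$ times. For large $C_2$, this identifies the best arm except with probability $1/H$. The model is therefore $R$-solvable.

**Lemma 7 (Rare signals).** *If $q\ge H/K$, then every learner has $\mathrm{BR}\ge cqT$ for some $w$.*

*Proof.* Draw the values $w(x)$ independently and uniformly. Fix a context $x$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with probability at least $1/2$, context $x$ occurs at least $N'$ times. Condition on such a context sequence, and consider the first $N'$ users with context $x$.

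The environments of the other contexts are independent of $w(x)$, so we absorb them into the learner's randomness. We also reveal each user's hidden context after the session.

Let $Y$ count the non-optimal pulls on these $N'$ users, and put $Z=\min\{Y,qT'\}$. Stop at the end of the first session in which the running count reaches $qT'$, or after $N'$ sessions. Then $Z$ is a function of the stopped transcript. Let $\mathbb P_w$ be the law of that transcript when $w(x)=w$. Let $\mathbb P_0$ be its law when all signal arms have mean $1/4$.

Under $\mathbb P_0$, an active and an inactive session can be coupled until the prize is pulled. This happens with probability at most $H2^{-b}\le4H/K\le1/2$. We use this coupling twice.

First, given the past, each user is active and never receives the prize with probability at least $q/2$. So $Y$ stochastically dominates $H\cdot\mathrm{Bin}(N',q/2)$. This binomial has mean at least $1/4$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/20$. Hence
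$$\mathbb E_0Z\ge qT'/80.$$

Second, given the past, the expected number of signal pulls on an active user exceeds that on an inactive user by at most $4H^2/K$. Signal pulls are never optimal, so at most $qT'+H\le3qT'$ of them occur before stopping. Under $\mathbb P_0$, the expected number of signal pulls on active users before stopping is therefore at most
$$\frac q{1-q}\,3qT'+qN'\,\frac{4H^2}K\le10q^2T'.$$
The last step uses $q\ge H/K$.

Each such pull contributes $\gamma^2/2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$ for exactly one $w$, and no other pull contributes. Thus
$$\frac1G\sum_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\frac{5\gamma^2q^2T'}G\le\frac5{300^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation is below $1/160$. The average of $\mathbb E_wZ$ is consequently at least $qT'/160$. Summing over the $X$ contexts and using $XT'\ge T/2$ completes the proof. □

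### C.3 Proof of Theorem 2(b)

The upper bound follows from part (a), from $K\ge H$, and from $\mathrm{BR}\le T$.

For the lower bound, first use the parity model, with $b$ and $\gamma$ as in Section C.1 and
$$j=\lceil\log_4(64T)\rceil,\qquad D=\lfloor\min\{d/2,H\}\rfloor,\qquad\Delta=\min\Big\{\frac12,\ \frac{RD}{C_1jb^2H}\Big\}.$$
Here $j,b\le C\ell_N$. For large $C_*$, we have $D\ge256jb$, $\sqrt D\ge C_1jb^2$, and $D^{jb}\le2^L$. Since $R\ge\sqrt H$, it follows that $\Delta\ge\min\{1/2,\sqrt{D/H}\}\ge2\gamma$. The parameters are therefore admissible, and $|\mathcal U|\le4^D\le2^d$.

By Lemma 6(a), the model is $R$-solvable. By Lemma 6(b),
$$\mathfrak M\ge\Delta T/9\ge c\,\ell_N^{-3}\min\{T,NdR\}.\tag{13}$$
Since $\Delta H\ge1$, we also have $\mathfrak M\ge N/9$.

Now use the rare-signal model. If $q\ge H/K$, Lemma 7 gives $\mathfrak M\ge cqT$. If $q<H/K$, then $qT<N$ because $K\ge H^2$, so $\mathfrak M\ge N/9\ge qT/9$. In both cases, (12) yields
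$$\mathfrak M\ge c\,\ell_N^{-2}\min\{T,\sqrt{RKLT}\}.\tag{14}$$
The larger of (13) and (14) is at least $c\,\ell_N^{-3}\Phi$. □
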